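# The worst-case exponent in the Sauer–Shelah lemma for complete multipartite graphs is (2 − o(1))d

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesa-Bianchi and Haussler bounded the size of a clique in the $n$th power of a graph $G$ that has no projected cube of dimension $d+1$. For a complete graph the maximum size has order $n^d$. We construct such cliques of size $n^{2d-o(d)}$ when $G$ is a star with $4^d$ leaves and $n$ is large. The exponent is asymptotically optimal: for every fixed complete multipartite graph the size is $O(n^{2d})$. As an application we find, up to $o(d)$, the best exponents in the $\ell_\infty$ and $L_1$ packing bounds for functions with values in a totally bounded ultrametric space.

*Keywords:* Sauer–Shelah lemma; Graph power; Packing number; Ultrametric space

## 1. Definitions and statement of the main results

All graphs are finite and simple, and $[n]=\{1,\dots,n\}$. We use the terminology of Cesa-Bianchi and Haussler [6]. Given $G=\langle V,E\rangle$, two vectors $f,g\in V^n$ are adjacent in the power $G^n$ when $\{f_i,g_i\}\in E$ for some $i$. For $F\subseteq V^n$ and $A\subseteq[n]$, we write $F_{|A}$ for the set of restrictions to $A$ of the members of $F$, with coordinates listed in increasing order. The set $F$ contains a *$d$-P-cube* if, for some $A$ of size $d$, the set $F_{|A}$ includes a product $e_1\times\cdots\times e_d$ of edges of $G$. For $n,d\ge1$, let $h(G,n,d)$ be the largest size of a clique in $G^n$ that contains no $(d+1)$-P-cube.

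A graph is *complete multipartite* if its vertices can be divided into parts so that two vertices are adjacent exactly when they lie in different parts. Examples are the complete graph $K_r$ and the star $K_{1,L}$, which has a center $0$ and $L$ leaves. Put

$$\beta(d)=2d-4\,(d^2\ln 4d)^{1/3}.$$

Our main result is a lower bound.

**Theorem 1.1.** (a) *For every $d\ge1$ and all sufficiently large $n$,*

$$h(K_{1,4^d},n,d)\ge n^{\beta(d)}.$$

(b) *For every $\varepsilon>0$ there are $L$ and $C$ such that, for all $d\ge C$ and $n\ge Cd$,*

$$h(K_{1,L},n,d)\ge (n/d)^{(2-\varepsilon)d}.$$

No complete multipartite graph, whatever the number and size of its parts, gives an exponent above $2d$.

**Theorem 1.2.** *For every complete multipartite graph $G$ and every $d\ge1$, there is a constant $C(G,d)$ such that $h(G,n,d)\le C(G,d)\,n^{2d}$ for all $n$.*

For stars and $d=1$ there is an equivalence, exact up to constant factors, in which the number of coordinates and the number of vertices trade places.

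**Theorem 1.3.** *Fix $L\ge1$ and let $\kappa=1+\lfloor\log_2L\rfloor$. Then, as $n\to\infty$,*

$$h(K_{1,L},n,1)=\Theta\big(h(K_n,\kappa,1)\big).$$

Section 3 contains the construction, and Section 4 contains the other two proofs.

## 2. Related results and a corollary

The Sauer–Shelah lemma [17, 18] gives $h(K_2,n,d)=\sum_{i\le d}\binom ni$. Haussler and Long [13] proved that, for $r\ge2$,

$$h(K_r,n,d)\le\sum_{i=0}^d\binom ni\binom r2^i. \tag{1}$$

Thus enlarging a complete graph does not change the exponent of $n$. For an arbitrary graph with at least one edge and $n>d$, the main theorem of [6] states that

$$h(G,n,d)<2(2n|E|)^{\left\lceil\log_2\sum_{i=0}^d\binom ni|E|^i\right\rceil}. \tag{2}$$

For fixed $G$ and $d$ this is $n^{O(\log n)}$. The lower bound in [6] has order $n^d$, and its authors expected it to be the closer of the two. For complete multipartite graphs, Theorems 1.1 and 1.2 show that (2) can be improved to $O(n^{2d})$ and, in general, essentially no further.

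The closest earlier lower bound that we know is implicit in the work of Shigeta and Amano [19]. They cover the edges of $K_N$ by $N^{1/2+o(1)}$ ordered bicliques so that no edge is covered twice in the same direction. Let $K_2+K_1$ be the graph formed by an edge and an isolated vertex. Regard each biclique as a coordinate, and let the isolated vertex stand for membership in neither side. A 2-P-cube would give an edge covered twice in the same direction, so $h(K_2+K_1,n,1)\ge n^{2-o(1)}$. This says nothing about complete multipartite graphs, which are exactly the graphs with no induced $K_2+K_1$. We know of no published lower bound for them with exponent above $d$.

An "undefined" symbol also underlies the lower bounds on disambiguations of partial concept classes [2, 16], and Aiyer et al. [1] prove related lower bounds for real-valued classes. These results concern coverings rather than cliques. Hanneke et al. [12] obtain a sharp inequality for large alphabets by excluding pseudo-cubes, which is a stronger hypothesis than excluding cubes.

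The right-hand side of Theorem 1.3 is a Turán-type function. The number $h(K_n,2,1)$ is the maximum number of edges in an $n\times n$ bipartite graph with no 4-cycle, which is $\Theta(n^{3/2})$ [14]. The number $h(K_n,3,1)$ was studied by Fischer and Matoušek [10], who showed that it is $O(n^{7/4})$. Coulter, Matthews and Timmons [7] showed that it is $\Omega(n^{5/3})$. Hence

$$h(K_{1,L},n,1)=\Theta(n^{3/2})\qquad\text{for }L=2,3, \tag{3}$$

and the exponent rises to at least $5/3$ when a fourth leaf is added.

We shall use two elementary facts. First, $h(G,n,d)$ does not decrease when $n$ or $d$ increases, or when $G$ is replaced by a graph containing it as an induced subgraph. Second, taking the Cartesian product of two cliques shows that

$$h(G,n+n',d+d')\ge h(G,n,d)\,h(G,n',d'). \tag{4}$$

It follows that the classical exponent characterizes complete graphs.

**Corollary 2.1.** *Fix $d\ge1$ and a graph $G$ with at least one edge. If $G$ is complete, then $h(G,n,d)=\Theta(n^d)$. Otherwise $h(G,n,d)=\Omega(n^{3d/2})$.*

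**Proof.** The first statement follows from (1) and the case of $K_2$. A graph that has an edge and is not complete contains an induced $K_{1,2}$ or $K_2+K_1$. For $K_{1,2}$, apply (3) and (4).

For $K_2+K_1$, with edge $\{a,b\}$ and isolated vertex $*$, replace the center and the two leaves of $K_{1,2}$ by $(a,a)$, $(b,*)$ and $(*,b)$. Cliques are mapped injectively to cliques. Since $(b,b)$ never occurs, a P-cube uses at most one coordinate of each pair, and so comes from a P-cube of the same dimension in the original clique. Hence $h(K_2+K_1,2n,d)\ge h(K_{1,2},n,d)$. □

## 3. Proof of Theorem 1.1

The coordinates of our clique will be the vertices of an auxiliary $k$-partite graph $\Gamma$, and its members will be the $k$-cliques of $\Gamma$. We write a $k$-clique as $x=(x_1,\dots,x_k)$, where $x_t$ lies in part $t$. An *octahedron of order $D$* in $\Gamma$ consists of two distinct vertices from each of $D$ different parts, such that any two of these vertices from different parts are adjacent.

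**Lemma 3.1.** *Let $k,d\ge1$, and let $\Gamma$ be a $k$-partite graph on $n$ vertices with no octahedron of order $d+1$. Then $h(K_{1,2^{k-1}},n,d)$ is at least the number of $k$-cliques of $\Gamma$.*

**Proof.** At a coordinate belonging to part $t$, name the $2^{k-1}$ leaves by the subsets of $[k]\setminus\{t\}$. For a $k$-clique $x$ and a vertex $a$ in part $t$, define

$$f^x_a=\begin{cases}\text{the center }0&\text{if }a=x_t,\\ \text{the leaf }\{s\ne t: a\text{ is adjacent to }x_s\}&\text{otherwise.}\end{cases}$$

If $x_t\ne y_t$, then at the coordinate $x_t$ the vector $f^x$ has the center and $f^y$ has a leaf. So the vectors $f^x$ are distinct and form a clique.

Suppose that they contain a $(d+1)$-P-cube on the coordinates $a_0,\dots,a_d$. Every edge of a star contains the center, so the cube has the form $\prod_j\{0,\lambda_j\}$ for some leaves $\lambda_j$. We use three kinds of corners.

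1. The corner $(0,\dots,0)$ shows that $a_0,\dots,a_d$ belong to one $k$-clique. Thus they are pairwise adjacent and lie in distinct parts $t_0,\dots,t_d$.
2. The corner with $\lambda_j$ in position $j$ and $0$ elsewhere comes from a $k$-clique $y$ with $y_{t_i}=a_i$ for all $i\ne j$. Since $a_j$ is adjacent to these vertices, $t_i\in\lambda_j$ for all $i\ne j$.
3. The corner $(\lambda_0,\dots,\lambda_d)$ comes from a $k$-clique $x$ with $x_{t_j}\ne a_j$ for all $j$. By item 2, $a_j$ is adjacent to $x_{t_i}$ whenever $i\ne j$.

The pairs $\{a_j,x_{t_j}\}$ therefore form an octahedron of order $d+1$, a contradiction. □

This argument recovers the octahedron from only $d+3$ corners of the cube. That is possible because the cliques of $\Gamma$ are defined by conditions on pairs.

We now need a graph in which the number of $k$-cliques has nearly the largest possible exponent, although no octahedron meets much more than half of the parts. We define adjacency by an inner product threshold, in the tradition of Bollobás and Erdős [4]. The parts are Gilbert–Varshamov codes, and octahedra are excluded by the averaging argument behind the Plotkin bound (see [15] for both).

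**Lemma 3.2.** *Fix an even $k\ge2$ and $0<\theta<1$. For every $m\ge2$ there is a $k$-partite graph with $m$ vertices in each part such that*

(i) *the order $D$ of any octahedron satisfies $2(D-1)\le(k-1)(1+\theta)$;*

(ii) *the number of $k$-cliques is at least $m^{\,k-\theta^{-2}\ln(2k)-o(1)}$ as $m\to\infty$.*

**Proof.** Let $B$ be the set of vectors in $\{-1,1\}^k$ whose entries sum to zero, and put

$$b=|B|=\binom k{k/2}\ge\frac{2^k}{\sqrt{2k}}.$$

Let $u$ be the least multiple of $b$ with $e^{\theta^2u/2}\ge m$. Then $u\le2\theta^{-2}\ln m+b$.

For a fixed $c\in\{-1,1\}^u$, Hoeffding's inequality shows that $c\cdot c'>\theta u$ for at most a fraction $e^{-\theta^2u/2}\le1/m$ of the vectors $c'\in\{-1,1\}^u$. A greedy choice therefore gives a set $W$ of $m$ vectors whose pairwise inner products are at most $\theta u$.

Choose $\sigma_1,\dots,\sigma_k\in\{-1,1\}^u$ independently and uniformly. Part $t$ is a copy of $W$ in which every vector has been multiplied coordinatewise by $\sigma_t$. This preserves inner products within a part. Join two vertices from different parts if their inner product is at most $-u/(k-1)$.

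To prove (i), let $z$ be the sum of the $2D$ vectors of an octahedron. There are $2D$ ordered pairs of distinct vertices in a common part, and $4D(D-1)$ ordered pairs from different parts. Hence

$$0\le z\cdot z\le 2Du+2D\theta u-4D(D-1)\frac u{k-1}.$$

This gives (i) for every choice of the $\sigma_t$.

To prove (ii), fix $(c_1,\dots,c_k)\in W^k$, and form the $k\times u$ matrix whose row $t$ is the coordinatewise product of $\sigma_t$ and $c_t$. It is a uniformly random sign matrix. Call it *regular* if every member of $B$ occurs exactly $u/b$ times as a column.

Every $v\in B$ satisfies $0=(\sum_tv_t)^2=k+\sum_{s\ne t}v_sv_t$. By symmetry, the average of $v_sv_t$ over $B$ is $-1/(k-1)$ whenever $s\ne t$. Thus any two rows of a regular matrix have inner product $-u/(k-1)$, and the rows form a $k$-clique.

The number of regular matrices is $u!/((u/b)!)^b$. This is the largest of at most $(u+1)^b$ multinomial coefficients whose sum is $b^u$. So our matrix is regular with probability at least

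$$\frac{(b/2^k)^u}{(u+1)^b}\ge\frac{(2k)^{-u/2}}{(u+1)^b}\ge m^{-\theta^{-2}\ln(2k)-o(1)}.$$

Summing over the $m^k$ members of $W^k$ shows that the expected number of $k$-cliques satisfies (ii). Some choice of the $\sigma_t$ attains at least the expectation. □

**Proof of Theorem 1.1.** (a) Put $\theta=((\ln4d)/d)^{1/3}$, so that $\beta(d)=2d-4\theta d$. There is nothing to prove if $\theta\ge1/2$. Otherwise $d\ge12$ and $\theta d>2$. Let $k=2\lfloor(1-\theta)d\rfloor$, and apply Lemma 3.2 with $m=\lfloor n/k\rfloor$.

Since $(k-1)(1+\theta)<2d$, the graph has no octahedron of order $d+1$. Since $k\le2d$, we have $\theta^{-2}\ln(2k)\le\theta d$, and so

$$k-\theta^{-2}\ln(2k)\ge 2d-3\theta d-2>\beta(d).$$

For large $n$ the graph therefore has at least $n^{\beta(d)}$ cliques of size $k$. It has at most $n$ vertices, and $2^{k-1}\le4^d$. Lemma 3.1 and the monotonicity of $h$ give (a).

(b) We may assume that $\varepsilon<1$. Choose $d_0\ge2$ with $\beta(d_0)\ge(2-\varepsilon/2)d_0$, and choose $n_0\ge1$ such that (a) holds for $d_0$ and all $n\ge n_0$. Set $L=4^{d_0}$ and $C=\max\{n_0,4d_0/\varepsilon\}$.

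Given $d\ge C$ and $n\ge Cd$, let $j=\lfloor d/d_0\rfloor$. Then $\lfloor n/j\rfloor\ge\lfloor d_0n/d\rfloor\ge n/d\ge n_0$. By (4),

$$h(K_{1,L},n,d)\ge h(K_{1,L},\lfloor n/j\rfloor,d_0)^j\ge(n/d)^{(2-\varepsilon/2)(d-d_0)}\ge(n/d)^{(2-\varepsilon)d}.\qquad\square$$

## 4. Proofs of Theorems 1.2 and 1.3

We count a clique by means of a basis of monomials. Linear algebra was brought to the Sauer–Shelah lemma by Frankl and Pach [11]. For standard monomials in this context, see Anstee, Rónyai and Sali [3]. The additional step here is to sort the monomials by the projection of the clique onto their variables, and then to apply (1) with the coordinates serving as the alphabet.

Let $G$ have parts $V_1,\dots,V_p$. We assume that $p\ge2$, since otherwise $h(G,n,d)=1$. Let $n\ge2$, and let $F$ be a nonempty clique in $G^n$ with no $(d+1)$-P-cube.

Put $\Omega=[n]\times[p-1]$. For $(i,q)\in\Omega$, let $\chi_{i,q}:F\to\{0,1\}$ be the indicator of the condition $f_i\in V_q$. For $S\subseteq\Omega$, let $\chi_S=\prod_{(i,q)\in S}\chi_{i,q}$. Because $F$ is a clique, the functions $\chi_{i,q}$ separate its members. Hence the functions $\chi_S$ span $\mathbb R^F$.

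Give the elements of $\Omega$ distinct powers of two as weights, and let the weight of a set be the sum of the weights of its elements. Call $S$ *standard* if $\chi_S$ is not in the span of the functions $\chi_T$ with $T$ lighter than $S$. Standard sets have the following properties.

(S-1) The functions $\chi_S$ with $S$ standard form a basis of $\mathbb R^F$. In particular, there are $|F|$ standard sets.

(S-2) Every subset of a standard set is standard.

(S-3) The elements of a standard set have distinct first entries, and their number is at most a constant $k_0=k_0(G,d)$.

Property (S-1) is immediate. For (S-2), let $T\subseteq S$ and suppose that $\chi_T$ is a combination of functions of lighter sets. Multiplying this relation by $\chi_{S\setminus T}$ expresses $\chi_S$ through sets lighter than $S$.

For (S-3), a repeated first entry would give $\chi_S=0$. Now let $S$ be standard, with $|S|=k\ge1$, and let $I$ be the set of its first entries. The $2^k$ functions $\chi_T$ with $T\subseteq S$ are linearly independent, and they depend only on which parts contain the entries $f_i$ with $i\in I$. At least $2^k$ patterns of parts must therefore occur in $F_{|I}$. One vector for each pattern gives a clique in $G^k$ with no $(d+1)$-P-cube. So $2^k\le h(G,k,d)$, and (2) bounds $k$.

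Write a nonempty standard set as $\{(i_1,q_1),\dots,(i_k,q_k)\}$ with $i_1<\dots<i_k$. Its *type* consists of the sequence $(q_1,\dots,q_k)$ and the set

$$Q=F_{|\{i_1,\dots,i_k\}}\subseteq V^k.$$

By (S-3), the number of types is bounded in terms of $G$ and $d$. Within a given type, we identify a standard set with the tuple $(i_1,\dots,i_k)$.

**Lemma 4.1.** *The set $\mathcal T\subseteq[n]^k$ of tuples of any one type has size at most $h(K_n,k,d)$.*

**Proof.** Every subset of $[n]^k$ is a clique in $K_n^k$. Suppose that $\mathcal T_{|A}$ includes a cube $\prod_{t\in A}\{a_t,b_t\}$ with $|A|=d+1$, and consider the function

$$\prod_{t\in A}(\chi_{a_t,q_t}-\chi_{b_t,q_t}).$$

Its expansion has one term $\pm\chi_S$ for each corner $\tau$ of the cube, where $S=\{(\tau_t,q_t):t\in A\}$. These sets are standard by (S-2). They are distinct because every corner is an increasing sequence. By (S-1), the function is nonzero at some $f\in F$.

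For each $t\in A$, exactly one of $f_{a_t},f_{b_t}$ then belongs to $V_{q_t}$. Since $G$ is complete multipartite, $\{f_{a_t},f_{b_t}\}$ is an edge. Every corner $\tau$ extends to a member of $\mathcal T$, and all members of $\mathcal T$ have the same projection $Q$. Hence $(f_{\tau_t})_{t\in A}\in Q_{|A}$ for every $\tau$, that is,

$$\prod_{t\in A}\{f_{a_t},f_{b_t}\}\subseteq Q_{|A}.$$

As $Q$ is a projection of $F$, this is a $(d+1)$-P-cube of $F$, a contradiction. □

**Proof of Theorem 1.2.** By Lemma 4.1 and (1), each type is shared by at most $2^{k_0}n^{2d}$ standard sets. Sum over the boundedly many types, add one for the empty set, and use (S-1). □

The next proof produces a *pseudo-cube* in the sense of Daniely and Shalev-Shwartz [8]: a finite nonempty set of vectors, each of which can be changed in any one position without leaving the set. Pseudo-cubes that contain no squares were studied by Brukhim et al. [5].

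**Proof of Theorem 1.3.** For the lower bound, take a subset of $[n]^\kappa$ of size $h(K_n,\kappa,1)$ with no 2-P-cube. Let $m=\lfloor n/\kappa\rfloor$, and keep an independent random set of $m$ symbols in each coordinate. For some choice, at least a fraction $(m/n)^\kappa$ of the vectors survive. Form a $\kappa$-partite graph on the kept symbols by joining those that occur together in a surviving vector. This graph has at most $n$ vertices and no octahedron of order 2, and every surviving vector is a $\kappa$-clique. Since $2^{\kappa-1}\le L$, Lemma 3.1 gives the lower bound.

For the upper bound, use the notation above with $G=K_{1,L}$, $d=1$ and $V_1=\{0\}$. We may identify $\Omega$ with $[n]$. Let $s_j$ be the number of standard sets of size $j$. Lemma 4.1 gives $s_j=O(h(K_n,\kappa,1))$ for $j\le\kappa$. We claim that, for $j>\kappa$, the set $\mathcal T\subseteq[n]^j$ of tuples of any one type satisfies

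$$|\mathcal T|\le j\,s_{j-1}. \tag{5}$$

This implies $s_j=O(s_{j-1})$ for $\kappa<j\le k_0$, and the theorem follows.

Suppose that (5) fails. Introduce a real unknown $z_a$ for each $a\in\mathcal T$. For each position $t$ and each tuple $a'$ obtained by deleting entry $t$ from a member of $\mathcal T$, impose the equation

$$\sum\{z_a: a\in\mathcal T\text{ gives }a'\text{ when entry }t\text{ is deleted}\}=0. \tag{6}$$

By (S-2) there are at most $js_{j-1}$ equations, so there is a nonzero solution. By (S-1), $\sum_az_a\chi_a(f)\ne0$ for some $f\in F$. For $v\in V^j$, define

$$\nu(v)=\sum\{z_a:(f_{a_1},\dots,f_{a_j})=v\}.$$

The support of $\nu$ lies in the projection $Q$ of our type. It contains $(0,\dots,0)$, because $\nu(0,\dots,0)=\sum_az_a\chi_a(f)$. If all entries of $v$ but one are fixed, the sum of $\nu(v)$ over the remaining entry is a sum of left-hand sides of (6), and so is zero. The support is therefore a pseudo-cube.

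For $2\le t\le j$, let $\Lambda_t$ be the set of leaves $\ell$ with $(\ell,0)\in Q_{|\{1,t\}}$. Take any $U\subseteq\{2,\dots,j\}$. Starting from $(0,\dots,0)$ and staying inside the pseudo-cube, change each position exactly once: first the positions in $U$, then position 1, then the rest. Let $\lambda_t$ be the leaf placed in position $t$.

*Case 1: $t\ge2$ and $t\notin U$.* Position 1 changes while position $t$ is still $0$. Hence $\lambda_1\in\Lambda_t$.

*Case 2: $t\in U$.* The set $Q_{|\{1,t\}}$ contains $(0,0)$, $(0,\lambda_t)$ and $(\lambda_1,\lambda_t)$. As $F$ has no 2-P-cube, this set does not contain $(\lambda_1,0)$. Hence $\lambda_1\notin\Lambda_t$.

Thus the leaf $\lambda_1$ determines $U$. It follows that $L\ge2^{j-1}$, contrary to $j>\kappa$. This proves (5). □

## 5. Applications

We recall the setting of [6]. For a metric space $\langle Y,\rho\rangle$, let $\mathcal M_\varepsilon(Y,\rho)$ be the largest size of a subset whose pairwise distances exceed $\varepsilon$. Let $\mathcal F$ be a class of functions from $X$ to $Y$. For $\boldsymbol x\in X^n$, its restriction $\mathcal F_{|\boldsymbol x}\subseteq Y^n$ carries the maximum metric $\rho_n$. A probability distribution $P$ on $X$ gives the distance $d_{L_1(P)}(f,g)=\int\rho(f(x),g(x))\,dP(x)$, where the integrands are assumed measurable.

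Let $\alpha\ge2$ and $\gamma>0$. The dimension $\mathrm{DIM}_{\alpha,\gamma}(\mathcal F)$ is the largest $d$ for which there are points $x_1,\dots,x_d\in X$ and pairs $v_j,w_j\in Y$ with $\rho(v_j,w_j)>\alpha\gamma$, such that every vector of $\prod_j\{v_j,w_j\}$ is within distance $\gamma$ of some member of $\mathcal F_{|(x_1,\dots,x_d)}$.

When this dimension is finite, Theorem 4.1 of [6] bounds $\mathcal M_{(\alpha+2)\gamma}(\mathcal F_{|\boldsymbol x},\rho_n)$ by a quasi-polynomial in $n$. Theorem 4.2 of [6] bounds the $L_1$ packing numbers at scale $2(\alpha+2)\gamma$ by a quasi-polynomial in $R/\gamma$, where $R$ is the diameter of $Y$. We determine the best exponents, up to $o(d)$, when $Y$ is *ultrametric*, that is, when $\rho(y,y'')\le\max\{\rho(y,y'),\rho(y',y'')\}$ for all $y,y',y''$.

**Theorem 5.1.** *Let $Y$ be a totally bounded ultrametric space of diameter $R\ge2\gamma$. Let $d\ge1$, and suppose that $\mathrm{DIM}_{\alpha,\gamma}(\mathcal F)\le d$. Then, for all $n$, $\boldsymbol x\in X^n$ and $P$,*

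$$\mathcal M_{\alpha\gamma}(\mathcal F_{|\boldsymbol x},\rho_n)\le Cn^{2d},\qquad \mathcal M_{2(\alpha+2)\gamma}(\mathcal F,d_{L_1(P)})\le C\Big(\frac R\gamma\ln\frac R\gamma\Big)^{2d},$$

*where $C$ depends only on $d$ and $\mathcal M_\gamma(Y,\rho)$.*

The corresponding $\ell_\infty$ lower bound holds even when the packing scale is arbitrarily larger than the scale of the dimension.

**Theorem 5.2.** *Let $d\ge1$, $\alpha\ge2$, $\gamma>0$ and $R>\alpha\gamma$. There are an ultrametric space $Y$ of diameter $R$ with $4^d+2$ points, and a class $\mathcal F$ of functions from a countable set $X$ to $Y$, such that $\mathrm{DIM}_{\alpha,\gamma}(\mathcal F)\le d$ and the following hold.*

(i) *For every $n\ge n_0(d)$ there is $\boldsymbol x\in X^n$ with $\mathcal M_\varepsilon(\mathcal F_{|\boldsymbol x},\rho_n)\ge n^{\beta(d)}$ for all $0<\varepsilon<R$.*

(ii) *For every integer $n$ with $n_0(d)\le n<R/(2(\alpha+2)\gamma)$, there is $P$ with $\mathcal M_{2(\alpha+2)\gamma}(\mathcal F,d_{L_1(P)})\ge n^{\beta(d)}$.*

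For fixed $d$ and $\alpha$, part (ii) gives $\Omega((R/\gamma)^{\beta(d)})$ as $R/\gamma\to\infty$, while the number of points of $Y$ stays fixed.

**Proof of Theorem 5.1.** In an ultrametric space, the relation $\rho(y,y')\le t$ is an equivalence relation for every $t\ge0$. Choose a set $V$ of representatives for $t=\gamma$, so that $|V|=\mathcal M_\gamma(Y,\rho)$. Join two representatives when their distance exceeds $\alpha\gamma$. The resulting graph $G$ is complete multipartite.

Points at distance more than $\alpha\gamma$ have adjacent representatives. So replacing entries by representatives turns an $\alpha\gamma$-separated subset of $\mathcal F_{|\boldsymbol x}$ into a clique of the same size in $G^n$. A $(d+1)$-P-cube in this clique would give $\mathrm{DIM}_{\alpha,\gamma}(\mathcal F)\ge d+1$. Theorem 1.2 now gives the first bound.

For the second we use Dudley's sampling argument [9], as in [6]. Take $N\ge2$ functions that are $2(\alpha+2)\gamma$-separated in $L_1(P)$. For any two of them,

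$$2(\alpha+2)\gamma<\alpha\gamma+R\cdot P\{x:\rho(f(x),g(x))>\alpha\gamma\},$$

so the probability on the right exceeds $\gamma/R$. Draw $n=\lceil(2R/\gamma)\ln N\rceil$ independent points from $P$. The probability that some pair fails to be $\alpha\gamma$-separated on these points is at most $\binom N2e^{-n\gamma/R}<1$. The first bound therefore gives $N=O(n^{2d})$. Thus $y=N^{1/(2d)}$ satisfies $y=O((R/\gamma)\ln y)$, which implies $y=O((R/\gamma)\ln(R/\gamma))$. □

**Proof of Theorem 5.2.** Let $Y$ consist of the vertices of $K_{1,4^d}$ and one extra leaf $*$. Place distinct leaves at distance $2\gamma$, and place the center at distance $R$ from every leaf. This is an ultrametric. Its balls of radius $\gamma$ are singletons, and the pairs at distance more than $\alpha\gamma$ are exactly the edges of the enlarged star. So $\mathrm{DIM}_{\alpha,\gamma}$ is the largest dimension of a P-cube.

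For each $n\ge n_0(d)$, take the clique $F_n$ given by Theorem 1.1(a), on its own set $X_n$ of $n$ coordinates. Let $X$ be the disjoint union of the sets $X_n$. Extend each member of $F_n$ by the value $*$ outside $X_n$, and let $\mathcal F$ consist of all these extensions.

Suppose that $\mathcal F$ has a $(d+1)$-P-cube. Its all-center corner forces its coordinates to lie in a single $X_n$. No function takes both values $0$ and $*$ on $X_n$, and $d+1\ge2$, so the cube does not use $*$. It is then a P-cube of $F_n$, which is impossible.

Any two members of $F_n$ are at distance $R$ at some point of $X_n$. This proves (i). Under the uniform distribution on $X_n$ their $L_1$ distance is at least $R/n$, which proves (ii). □

## 6. Conclusions

Let $e(d)$ be the supremum of $\limsup_n\log h(G,n,d)/\log n$ over all complete multipartite graphs $G$. We have shown that

$$\max\{3d/2,\;2d-4(d^2\ln4d)^{1/3}\}\le e(d)\le2d.$$

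So $e(d)/d\to2$, whereas the corresponding ratio for complete graphs is 1. The same asymptotic exponent governs packing numbers of classes with ultrametric range.

The star in Theorem 1.1(b) grows as $\varepsilon$ decreases, and we do not know whether a single complete multipartite graph has exponent $(2-o(1))d$. Even for $K_{1,2}$, we have found the exact exponent only when $d=1$. Our results also leave undecided whether $e(d)=2d$ for each fixed $d$. Finally, the upper bound uses the multipartite structure in an essential way, and we have not addressed the question in [6] of polynomial growth for arbitrary graphs.
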